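# The Value of Intersample Injection in Constant-Gain Sampled-Data Observers: A Sharp Projection Constant Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid observer of Ferrante and Seuret estimates the state of a linear plant from aperiodic samples by correcting the estimate both at the samples and between them. We ask how much the second correction can improve convergence. Gains are constant, sampling intervals range over $[T_1,T_2]$ with $0<T_1<T_2$, and performance is the worst-case asymptotic contraction factor per sample. Over all plants with $k$ unmeasured states and any number of outputs, the supremum of the ratio between the best factors without and with intersample injection is exactly the maximal projection constant $\lambda(k)$ of $k$-dimensional normed spaces. This constant equals $1$, $4/3$ and $(1+\sqrt5)/2$ for $k=1,2,3$, and is of order $\sqrt k$. In particular, for every $k\ge2$ some plant admits an exponentially stable observer with intersample injection, but none with jumps only. For single-output plants the ratio is at most $2$.

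**Index Terms.** Sampled-data systems, hybrid observers, joint spectral radius, projection constants.

## I. Introduction

### A. Motivation

An observer that receives isolated measurements can use each innovation at once, by resetting its estimate, or gradually, through a signal injected until the next measurement. Ferrante and Seuret [1] proposed an architecture that does both, and designed its gains through linear matrix inequalities.

Their example has a curious feature. In the two designs with the lowest guaranteed cost, the printed jump gain is one for which the intersample signal is reset to zero at every sample. The optimizer has thus switched off the second injection. This raises the question of whether that injection can ever accelerate convergence, and by how much.

### B. Problem Formulation

Consider the plant
$$\dot z=Az,\qquad y=Cz,\tag{1}$$
with $z\in\mathbb R^{n_z}$, $y\in\mathbb R^{n_y}$ and $C$ of full row rank. The number of unmeasured states is $k:=n_z-n_y\ge1$. The output is received at times $t_1<t_2<\cdots$ whose gaps are arbitrary elements of $\mathcal T:=[T_1,T_2]$, where $0<T_1<T_2$. The observer of [1] is
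$$
\begin{aligned}
&\dot{\hat z}=A\hat z+L\theta, &&\dot\theta=H\theta, &&t\ne t_j,\\
&\hat z^+=\hat z+F(y-C\hat z), &&\theta^+=(I-CF)(y-C\hat z), &&t=t_j,
\end{aligned}\tag{2}
$$
with $\theta\in\mathbb R^{n_y}$ and constant gains $F,L,H$.

Let $\rho(F,L,H)$ be the worst-case asymptotic contraction factor of the error per sample, defined in Section II-A. The best factors attainable with jumps only, with intersample injection only, and with both are
$$\rho_{\rm J}:=\inf_F\rho(F,0,0),\qquad \rho_{\rm I}:=\inf_{L,H}\rho(0,L,H),\qquad \rho_{\rm B}:=\inf_{F,L,H}\rho(F,L,H).$$
We seek the smallest $c$ such that $\rho_{\rm J}\le c\,\rho_{\rm B}$ for all plants with $k$ unmeasured states.

### C. Related work

Jump-only observers are designed in [2], and observers with intersample injection in [3]–[5]. These works, like [1], give sufficient conditions for convergence. Comparing such conditions on examples does not separate the limits of an architecture from the conservatism of its analysis. Time-varying jump gains, as in [6], are outside our scope.

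For switched linear systems, polyhedral norms give exact existence conditions for observers and compensators [7], [8]. It was recently shown that memory does not enlarge the class of such systems that can be stabilized by nonlinear state feedback [9]. These results do not quantify the loss incurred by a constant jump gain.

The closest mathematical work is that of Epperlein and Wirth [10]. They combine an extremal norm with a projection of small norm to bound the joint spectral radius of principal submatrices. Our upper bound uses the same mechanism as their Theorem 4.7. Their lower bounds rely on freely chosen rank-one matrices and concern projections only. That approach is unavailable here, because the matrices $e^{Ah}$ commute, $h$ ranges over a whole interval, and $I-FC$ need not be a projection.

### D. Outline of the Proposed Solution

An error in $\ker C$ produces no innovation, so every observer lets it evolve in open loop for one interval. Projecting the error onto $\ker C$ at each sample therefore loses at most the norm of the projection.

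To show that this loss can be unavoidable, we use the fact that the error map of a jump-only observer inherits every linear relation among the matrices $e^{Ah}$. An intersample injection can break those relations. We choose the frequencies of a plant so that the relations encode a dual certificate for a large projection constant.

### E. Contribution and organization

The main contribution is that the smallest constant $c$ is exactly $\lambda(k)$, for every $k$ and every window $\mathcal T$. Section II proves the upper bound and shows that quadratic Lyapunov functions such as that of [1] cannot certify any improvement. Section III constructs plants, with many outputs, that approach the bound. Section IV solves the example of [1] exactly.

### F. Notation

The Euclidean and spectral norms are written $|\cdot|$. Any other vector norm and its induced matrix norm share a symbol, and $\|\cdot\|_1$ is the $\ell_1$ norm. Standard basis vectors are $e_l$, the imaginary unit is $\mathrm i$, and $\mathbb T^M:=(\mathbb R/2\pi\mathbb Z)^M$. The convex hull of $\mathcal S\cup(-\mathcal S)$ is $\operatorname{aco}\mathcal S$.

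### G. Preliminaries on Joint Spectral Radii and Projection Constants

The joint spectral radius of a compact set $\mathcal M$ of square matrices is $\lim_n\max|M_1\cdots M_n|^{1/n}$, the maximum being over $M_1,\dots,M_n\in\mathcal M$. By [11], it equals
$$\inf_{\|\cdot\|}\ \max_{M\in\mathcal M}\|M\|,\tag{3}$$
where the infimum is over induced norms.

For a subspace $Y$ of a finite-dimensional real normed space $X$, let $\lambda(Y,X)$ be the least norm of a projection of $X$ onto $Y$. The *maximal projection constant* $\lambda(k)$ is the supremum of $\lambda(Y,X)$ over all pairs with $\dim Y=k$. It suffices to take $X=\ell_\infty^m$ with $m$ arbitrary [12, III.B.5].

The Hahn–Banach theorem gives $\lambda(1)=1$. By [13], [14],
$$\lambda(2)=\tfrac43,\qquad\lambda(3)=\tfrac{1+\sqrt5}2,\qquad\lambda(7)=\tfrac52,\qquad\lambda(23)=\tfrac{14}3 .$$
In general, $(1-o(1))\sqrt{2k/\pi}\le\lambda(k)\le\sqrt k$; see [15], [16].

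## II. Error Dynamics and Upper Bound

### A. Modeling

Let $\varepsilon_j$ be the value of $z-\hat z$ just before the jump at $t_j$. Integrating (2) gives $\varepsilon_{j+1}=\Phi(t_{j+1}-t_j)\varepsilon_j$, where
$$\Phi(h):=e^{Ah}(I-FC)-\int_0^he^{A(h-s)}Le^{Hs}\,ds\,(I-CF)C.\tag{4}$$
We define $\rho(F,L,H)$ as the joint spectral radius of $\{\Phi(h):h\in\mathcal T\}$.

On $(t_j,t_{j+1}]$, both the error and $\theta$ are uniformly bounded linear functions of $\varepsilon_j$. Hence the error dynamics are globally exponentially stable, in the sense of [1], if and only if $\rho(F,L,H)<1$.

### B. A bound valid for all plants

Set $\bar\lambda:=\min\{\lambda(k),\,1+\lambda(n_y)\}$.

**Proposition 1.** *Suppose that a norm on $\mathbb R^{n_z}$ satisfies*
$$\|e^{Ah}\xi\|\le r\|\xi\|\qquad\forall\xi\in\ker C,\ h\in\mathcal T.\tag{5}$$
*Then some $F$ with $CF=I$ satisfies $\rho(F,0,0)\le\bar\lambda r$. If the norm comes from an inner product, $\bar\lambda$ can be replaced by $1$.*

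*Proof.* Let $\Pi$ be a projection onto $\ker C$ of least norm. Then $\|\Pi\|\le\lambda(k)$, and $\|\Pi\|=1$ for an inner product norm. The dual space has a projection $P$ of norm at most $\lambda(n_y)$ onto the annihilator of $\ker C$. Since $I-P^*$ projects onto $\ker C$, we also have $\|\Pi\|\le1+\lambda(n_y)$.

The matrix $I-\Pi$ vanishes on $\ker C$, so it equals $FC$ for some $F$. From $C\Pi=0$ we get $CFC=C$, hence $CF=I$. By (5), $\|e^{Ah}(I-FC)\|\le r\|\Pi\|$, and (3) concludes the proof. ∎

**Theorem 1.** *For every plant (1),*
$$\rho_{\rm B}\le\rho_{\rm I}\le\rho_{\rm J}\le\bar\lambda\,\rho_{\rm B}.\tag{6}$$
*The last inequality remains true if the infimum defining $\rho_{\rm J}$ is restricted to gains with $CF=I$. In particular, the three factors coincide when $k=1$, and $\rho_{\rm J}\le2\rho_{\rm B}$ when $n_y=1$.*

*Proof.* The first inequality is immediate.

For the second, given a jump gain $F_0$, take $F=0$, $H=-\sigma I$ and $L=(A+\sigma I)F_0$. Then (4) becomes
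$$\Phi(h)=e^{Ah}(I-F_0C)+e^{-\sigma h}F_0C.$$
The last term tends to zero uniformly on $\mathcal T$ as $\sigma\to\infty$. By (3), $\rho_{\rm I}\le\rho(F_0,0,0)$.

For the third, let $r>\rho(F,L,H)$ and choose a norm with $\|\Phi(h)\|\le r$ on $\mathcal T$. Since $\Phi(h)=e^{Ah}$ on $\ker C$, condition (5) holds and Proposition 1 applies. ∎

**Remark 1.** The bound also covers larger observers in which $\theta$ has any dimension and the jumps of $\hat z$ and $\theta$ are arbitrary fixed linear functions of $\theta$ and $y-C\hat z$. The sample-to-sample map of $(\varepsilon,\theta)$ still sends $(\xi,0)$ to $(e^{Ah}\xi,0)$ for $\xi\in\ker C$. Restricting a norm from (3) to $\theta=0$ gives (5).

### C. Quadratic conditions

Suppose that a positive definite quadratic form in $(\varepsilon,\theta)$, evaluated just before the jumps, contracts by $r^2$ from each sample to the next. Its restriction to $\theta=0$ defines an inner product norm satisfying (5). By Proposition 1, a jump-only observer then achieves the factor $r$.

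This applies to the timer-dependent Lyapunov function of [1, Theorem 2], evaluated when the timer expires. Certificates of this kind therefore cannot establish a factor below $\rho_{\rm J}$.

## III. Design of Extremal Plants

### A. A dual certificate

The first lemma is a form of the trace duality that is standard in the theory of minimal projections; see, e.g., [17].

**Lemma 1.** *Let $r>0$ and $0<\beta<\lambda(k)$. There exist $\mathsf V\in\mathbb Z^{m\times k}$ of rank $k$, a matrix $\mathsf D=\operatorname{diag}(p_1,\dots,p_m)$ with all $p_j>0$, and real matrices $\Theta$ and $\mathsf S$ such that*
$$\mathsf V\Theta=\mathsf{SDV},\qquad\operatorname{tr}\Theta=1,\qquad r_0:=\max_{j,l}|\mathsf S_{jl}|<r,\qquad\sum_jp_j<\frac1{\beta r}.\tag{7}$$

*Proof.* Choose $\mathsf V$ of rank $k$ with $\lambda_0:=\lambda(\operatorname{range}\mathsf V,\ell_\infty^m)>\beta$. This is an open condition on $\mathsf V$. Indeed, if $\mathsf V_n\to\mathsf V$, any limit point of projections of norm at most $\beta$ onto $\operatorname{range}\mathsf V_n$ is such a projection onto $\operatorname{range}\mathsf V$. We may thus take $\mathsf V$ rational and, after scaling, integer.

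The projections onto its range form the affine set $\{\mathsf VX:X\mathsf V=I\}$, whose distance from the origin in the maximum row sum norm is $\lambda_0$. By the Hahn–Banach theorem, some functional $P\mapsto\operatorname{tr}(\mathsf MP)$ equals $1$ on this set and has dual norm
$$\sum_l\max_j|\mathsf M_{jl}|=1/\lambda_0 .$$
In particular, $\operatorname{tr}(X\mathsf{MV})=0$ whenever $X\mathsf V=0$. Hence $\mathsf{MV}=\mathsf V\Theta$ for some $\Theta$, and taking $X\mathsf V=I$ gives $\operatorname{tr}\Theta=1$.

Finally, choose $p_l>r^{-1}\max_j|\mathsf M_{jl}|$ with sum below $1/(\beta r)$, and set $\mathsf S:=\mathsf{MD}^{-1}$. ∎

### B. Selection of the frequencies

The next lemma is the core of the construction. Item (a) makes averages of commuting rotations obey all the linear relations among prescribed vectors. Items (b) and (c) recover those vectors through a trigonometric polynomial that never leaves their absolutely convex hull.

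**Lemma 2.** *Let $z_1,\dots,z_J\in\mathbb Z^D$ span $\mathbb R^D$, and let $u_1,\dots,u_D\in(4\mathbb Z)^D$ be a basis of $\mathbb R^D$. There exist a finite set $\Lambda\subset\mathbb Z^M$, finitely supported probability measures $\mu_1,\dots,\mu_J$ on $\mathbb T^M$, and vectors $U_\nu,W_\nu\in\mathbb R^D$ for $\nu\in\Lambda$, with each $U_\nu$ a nonzero multiple of some $u_d$, such that:*

*(a) $\int e^{\mathrm i\nu\cdot x}\,d\mu_j(x)=\langle U_\nu,z_j\rangle$ for all $\nu\in\Lambda$ and all $j$;*

*(b) $\sum_\nu\langle U_\nu,z\rangle W_\nu=z$ for all $z\in\mathbb R^D$;*

*(c) $w(x):=\sum_\nu e^{\mathrm i\nu\cdot x}W_\nu$ belongs to $\operatorname{aco}\{z_1,\dots,z_J\}$ for all $x\in\mathbb T^M$.*

*Proof.* Put $s^d:=(\langle u_d,z_j\rangle)_j\in(4\mathbb Z)^J$. The $2D$ vectors $\pm s^d$ are distinct because the $z_j$ span.

Let $b$ be a large multiple of $4$, set $M:=Jb$, and split the $M$ coordinates into $J$ blocks of size $b$. Say that a set of coordinates has *type* $s$ if it has $(b-s_j)/2$ elements in block $j$ for each $j$. Let $\Lambda$ consist of the $\nu\in\{0,\pm1\}^M$ whose support has one of the types $\pm s^d$, and put $U_\nu:=\pm u_d/b$ accordingly.

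Let $\mu_j$ be uniform on the points $\pi e_l$ with $l$ in block $j$. If the support of $\nu$ has type $s$, the integral in (a) equals $s_j/b$. This proves (a).

Let $\phi_s(x)$ be the average of $\prod_{l\in S}\cos x_l$ over all sets $S$ of type $s$. With $(u_d^*)$ the basis dual to $(u_d)$, define
$$w(x):=\frac b2\sum_d\big(\phi_{s^d}(x)-\phi_{-s^d}(x)\big)u_d^* .$$
This is a real trigonometric polynomial with frequencies in $\Lambda$ and real coefficients, which we call $W_\nu$. It is affine in each $\cos x_l$, so it suffices to prove (c) for $x\in\{0,\pi\}^M$.

Fix such an $x$, with $n_j$ entries equal to $\pi$ in block $j$. Then $\phi_s(x)=\prod_j\kappa(n_j,s_j)$. Here $\kappa(n,t)$ is the normalized Krawtchouk polynomial, that is, the mean of $(-1)^{\#(S\cap\{1,\dots,n\})}$ over subsets $S\subset\{1,\dots,b\}$ of size $(b-t)/2$. For $t\in4\mathbb Z$ this size is even, and the definition gives $|\kappa|\le1$ and
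$$\kappa(0,t)=1,\quad\kappa(1,t)=\frac tb,\quad\kappa(b-n,t)=\kappa(n,t),\quad\kappa(n,-t)=(-1)^n\kappa(n,t).$$
For fixed $t$, Parseval's identity on $\mathbb Z_2^b$ and Stirling's formula yield
$$\sum_n\binom bn\kappa(n,t)^2=2^b\Big/\binom b{(b-t)/2}=O(b^{1/2}).$$
Consequently, uniformly in $n$,
$$\kappa(n,t)=O(b^{-1/4})\ \text{ for }1\le n\le b-1,\qquad\kappa(n,t)=O(b^{-5/4})\ \text{ for }3\le n\le b-3.$$

If $\sum_jn_j$ is even, then $w(x)=0$. Otherwise
$$w(x)=b\sum_d\Big(\prod_j\kappa(n_j,s^d_j)\Big)u_d^*,$$
and some $n_j$ is odd. There are three cases.

- If $3\le n_j\le b-3$, then $w(x)=O(b^{-1/4})$.
- If $n_j\in\{1,b-1\}$ and $n_{j'}\notin\{0,b\}$ for some $j'\ne j$, then again $w(x)=O(b^{-1/4})$.
- If $n_j\in\{1,b-1\}$ and $n_{j'}\in\{0,b\}$ for all $j'\ne j$, then $w(x)=\sum_ds_j^du_d^*=z_j$.

Since $\operatorname{aco}\{z_1,\dots,z_J\}$ is a neighborhood of the origin, (c) holds for large $b$.

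By the third case, $w=z_j$ on the support of $\mu_j$. Integrating and using (a) gives (b) for $z=z_j$, and hence for all $z$. ∎

### C. Design of the intersample injection

As with generalized hold functions [18], an intersample injection of large enough order can approximate any gain that depends continuously on the length of the current interval. In (2) the dimension of $\theta$ equals $n_y$, so we obtain this order by appending stable measured states.

**Lemma 3.** *Let $(A_0,C_0)$ be a plant and fix a norm on its state space. Suppose that, for each $h\in\mathcal T$, some matrix $\Phi_h$ agrees with $e^{A_0h}$ on $\ker C_0$ and satisfies $\|\Phi_h\|<r$. Then, for every $A_1$ of sufficiently large size with $\max_{h\in\mathcal T}|e^{A_1h}|<r$, the plant*
$$A=\operatorname{diag}(A_0,A_1),\qquad C=\operatorname{diag}(C_0,I)\tag{8}$$
*satisfies $\rho_{\rm I}<r$.*

*Proof.* Write $\Phi_h=e^{A_0h}-K_hC_0$. The condition $\|e^{A_0h}-KC_0\|<r$ is open in $(h,K)$ and convex in $K$. A partition of unity therefore gives a smooth function $K(h)$ satisfying it on $\mathcal T$. Since $T_1>0$, we can extend $K$ smoothly to $[0,T_2]$ with $K(0)=0$. Then
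$$K(h)=\int_0^he^{A_0(h-s)}\big(K'(s)-A_0K(s)\big)\,ds .$$
Approximating $K'-A_0K$ uniformly, we find a matrix polynomial $P(s)=\sum_{l=0}^nP_ls^l/l!$ with
$$\max_{h\in\mathcal T}\Big\|e^{A_0h}-\int_0^he^{A_0(h-s)}P(s)\,ds\,C_0\Big\|<r.\tag{9}$$

If $A_1$ is large enough, we can split $\theta=(\theta_0,\dots,\theta_n,\theta')$, where each $\theta_l$ has the dimension of the output of $C_0$. Take $F=0$, and define $H$ by $\dot\theta_0=0$, $\dot\theta_l=\theta_{l-1}$ for $l\ge1$, and $\dot\theta'=0$. Let $L\theta:=(\sum_lP_l\theta_l,\,0)$.

Then (4) is block upper triangular. Its diagonal blocks are the matrix in (9) and $e^{A_1h}$. In the norm $\|\zeta_0\|+c|\zeta_1|$ with $c$ large, its induced norm is less than $r$ throughout $\mathcal T$. ∎

### D. Sharpness of the bound

**Theorem 2.** *Let $k\ge1$, $0<T_1<T_2$, $r>0$ and $0<\beta<\lambda(k)$. There is a plant (1) with $n_z-n_y=k$ such that*
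$$\rho_{\rm B}\le\rho_{\rm I}<r\qquad\text{and}\qquad\rho_{\rm J}\ge\beta r.$$

*Proof.* **Step 1: the plant.** Take the data of Lemma 1, and let $g_1^\top,\dots,g_m^\top$ be the rows of $\mathsf V$. Give $\mathbb R^{m\times k}$ the trace inner product. The $m^2$ integer matrices $z_{lj}:=e_lg_j^\top$ span this space.

The polynomial $U\mapsto\det(U^\top\mathsf{DV})$ is nonzero at $U=\mathsf V$, so it is nonzero on a dense open cone. Choose in this cone a basis of $\mathbb R^{m\times k}$ with entries in $4\mathbb Z$. Lemma 2 then provides $\Lambda$, $\mu_{lj}$, $U_\nu$, $W_\nu$ and $w$. Each $N_\nu:=U_\nu^\top\mathsf{DV}$ is invertible, so there is $\Omega_\nu\in\mathbb C^{k\times k}$ with $e^{-\Omega_\nu T_2}=N_\nu$.

Fix $\nu_0\in\Lambda$, a vector $\omega\in\mathbb R^M$ with rationally independent entries, and $\sigma>0$ with $e^{-\sigma T_1}<r$. The plant depends on three further parameters, chosen below in this order: an integer $q\ge1$, a real $\gamma>0$, and an integer $n_1\ge1$.

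Let $X_0$ be the space of families $\zeta=(\zeta_{\nu,a})$ with $\zeta_{\nu,a}\in\mathbb C^k$, indexed by $\nu\in\Lambda$ and integers $|a|\le q$. Let $X_1:=\mathbb C^{n_1}$. Both are regarded as real vector spaces. Define
$$(A_0\zeta)_{\nu,a}:=\Big(\Omega_\nu+\mathrm i\Big(\frac{2\pi a}{T_2}+\gamma\,\nu\cdot\omega\Big)I\Big)\zeta_{\nu,a},\qquad A_1:=(-\sigma+\mathrm i\gamma\,\nu_0\cdot\omega)I .$$
Define $B:\mathbb R^m\to X_0$ by $(B\eta)_{\nu,a}:=U_\nu^\top\eta$, and put $N:=B\mathsf{DV}$. Thus $(N\xi)_{\nu,a}=N_\nu\xi$ for $\xi\in\mathbb R^k$, and $N$ is injective.

Let $C_0$ be a real matrix of full row rank with kernel $\operatorname{range}N$. The plant is (8), and it has $k$ unmeasured states.

**Step 2: choice of $q$ and the bound on $\rho_{\rm I}$.** Write
$$\psi(h):=\cos^{2q}(\pi h/T_2)=\sum_{|a|\le q}c_ae^{2\pi\mathrm iah/T_2}.$$
The $c_a$ are real and sum to $1$. Define $Q:X_0\to\mathbb R^m$ by
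$$Q\zeta:=\operatorname{Re}\sum_{\nu,a}c_aW_\nu\Theta\,\zeta_{\nu,a}.$$
In coordinates, Lemma 2(b) reads $\sum_\nu(W_\nu)_{li}(U_\nu)_{l'i'}=\delta_{ll'}\delta_{ii'}$. Therefore
$$QB=\sum_\nu W_\nu\Theta U_\nu^\top=(\operatorname{tr}\Theta)I=I,\qquad QN=\mathsf{DV}.\tag{10}$$
Moreover,
$$Qe^{A_0h}N=\psi(h)\operatorname{Re}\sum_\nu e^{\mathrm i\gamma h\nu\cdot\omega}W_\nu\Theta e^{\Omega_\nu(h-T_2)}=\psi(h)\,w(\gamma h\omega)\,\Theta+\Delta(h),$$
where
$$|\Delta(h)|\le\psi(h)\sum_\nu|W_\nu\Theta|\,\big|e^{\Omega_\nu(h-T_2)}-I\big|.$$
The last sum is continuous in $h$, independent of $q$ and $\gamma$, and zero at $h=T_2$. Also, $\psi\to0$ uniformly on compact subsets of $[T_1,T_2)$ as $q\to\infty$. Hence $\Delta\to0$ uniformly in $h\in\mathcal T$ and $\gamma$.

Let $Y$ be a left inverse of $\mathsf{DV}$ and let $r_1\in(r_0,r)$. Fix $q$ so that $\|\Delta(h)Y\|_1\le r_1-r_0$ for all $h\in\mathcal T$ and all $\gamma$.

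By (7), $z_{lj}\Theta=(e_le_j^\top\mathsf S)\mathsf{DV}$ and $\|e_le_j^\top\mathsf S\|_1\le r_0$. By Lemma 2(c), $\psi(h)w(\gamma h\omega)$ lies in $\operatorname{aco}\{z_{lj}\}$. It follows that, for each $h\in\mathcal T$, there is a matrix $R_h$ with
$$Qe^{A_0h}N=R_h\mathsf{DV},\qquad\|R_h\|_1\le r_1 .$$
Set
$$\Phi_h:=BR_hQ+(I-BQ)e^{A_0h}NYQ .$$
By (10), $\Phi_hN=e^{A_0h}N$ and $Q\Phi_h=R_hQ$. In addition, $|(I-BQ)\Phi_h\zeta|\le c\|Q\zeta\|_1$ with $c$ independent of $h$. In the norm
$$\|\zeta\|:=\|Q\zeta\|_1+\alpha|(I-BQ)\zeta|,$$
with $\alpha>0$ small, we get $\|\Phi_h\|\le r_1+\alpha c<r$. By Lemma 3, for every $\gamma$ we have $\rho_{\rm I}<r$ once $n_1$ is large enough.

**Step 3: choice of $\gamma$ and $n_1$.** For $(h,x)\in\mathcal T\times\mathbb T^M$, let $E(h,x)$ be the operator on $X_0\times X_1$ that acts as
$$e^{\Omega_\nu h}e^{2\pi\mathrm iah/T_2}e^{\mathrm i\nu\cdot x}\ \text{ on the component }(\nu,a),\qquad e^{-\sigma h}e^{\mathrm i\nu_0\cdot x}\ \text{ on }X_1 .$$
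The compact set $\mathcal E$ of these operators does not depend on $\gamma$, and $e^{Ah}=E(h,\gamma h\omega)$. By (7), we can fix $\delta\in(0,1)$ with $1-\delta\ge\beta r\sum_jp_j$.

By Kronecker's theorem, and because $T_1<T_2$, the curve $\{(h,\gamma h\omega):h\in\mathcal T\}$ converges to $\mathcal T\times\mathbb T^M$ in Hausdorff distance as $\gamma\to\infty$. The map $E$ is uniformly continuous, and $\operatorname{aco}\mathcal E$ is a neighborhood of zero in $\operatorname{span}\mathcal E$. We can therefore fix $\gamma$ so that
$$\mathcal E\subset\{e^{Ah}:h\in\mathcal T\}+\delta\operatorname{aco}\mathcal E.\tag{11}$$
All these operators act on $X_1$ as complex scalars, so if (11) holds for $n_1=1$, it holds for every $n_1$. Now fix $n_1$ as required in Step 2.

**Step 4: the bound on $\rho_{\rm J}$.** Take any gain $F$ and any norm on $X_0\times X_1$. Put $G:=I-FC$ and $\varrho:=\max_{h\in\mathcal T}\|e^{Ah}G\|$. By (11),
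$$\max_{E\in\mathcal E}\|EG\|\le\varrho+\delta\max_{E\in\mathcal E}\|EG\|,\qquad\text{so}\qquad\max_{E\in\mathcal E}\|EG\|\le\frac\varrho{1-\delta}.$$
For $g\in\mathbb R^k$, let $E_l(g)$ act as $(e_l^\top U_\nu g)N_\nu^{-1}$ on the component $(\nu,a)$, and as $e^{-\sigma T_2}e_l^\top U_{\nu_0}g$ on $X_1$. This operator is linear in $g$. By Lemma 2(a),
$$E_l(g_j)=\int E(T_2,x)\,d\mu_{lj}(x),\qquad\text{hence}\qquad\|E_l(g_j)G\|\le\frac\varrho{1-\delta}.\tag{12}$$

Regard $X_0$ as a subspace of $X_0\times X_1$, and let $v_l:=Be_l$. The definitions give
$$v_l=\sum_{i=1}^kE_l(e_i)Ne_i,\qquad Ne_i=\sum_{j=1}^mp_j(g_j)_i\,v_j .$$
Since $CN=0$, we have $GN=N$. Inserting $G$ before $N$ in the first identity and substituting the second yields
$$v_l=\sum_{j=1}^mp_j\,E_l(g_j)\,G\,v_j,\qquad l=1,\dots,m.$$
Together with (12), this implies
$$\max_l\|v_l\|\le\frac{\varrho\sum_jp_j}{1-\delta}\,\max_j\|v_j\|.$$
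The $v_l$ are nonzero by (10), so $\varrho\ge\beta r$. As the gain and the norm were arbitrary, (3) gives $\rho_{\rm J}\ge\beta r$. ∎

**Corollary 1.** *Fix $k\ge1$ and $0<T_1<T_2$. Over all plants with $k$ unmeasured states, any number of outputs, and $\rho_{\rm B}>0$,*
$$\sup\frac{\rho_{\rm J}}{\rho_{\rm B}}=\sup\frac{\rho_{\rm J}}{\rho_{\rm I}}=\lambda(k).$$
*Moreover, there is a plant with $k$ unmeasured states that admits an exponentially stable observer (2), but none with $L=0$, if and only if $k\ge2$.*

*Proof.* Theorem 1 bounds both ratios by $\lambda(k)$. The plants of Theorem 2 have $\rho_{\rm B}>0$ by (6), and both of their ratios exceed $\beta$.

For $k\ge2$, apply Theorem 2 with $r=1$ and $1<\beta<\lambda(k)$. For $k=1$, Theorem 1 gives $\rho_{\rm J}=\rho_{\rm B}$. ∎

## IV. Numerical example

The example of [1] has
$$A=\begin{bmatrix}0.2&-1.01\\1&0\end{bmatrix},\qquad C=\begin{bmatrix}0.5&-1\end{bmatrix},\qquad\mathcal T=[0.5,\,1.1].$$
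Here $k=1$, so by Theorem 1 it suffices to consider gains with $CF=1$. For these, $I-FC=v\ell$, where $v=(2,1)^\top$ and $\ell$ is any row with $\ell v=1$. Since $(A-0.1I)^2=-I$,
$$\rho(F,0,0)=\max_{h\in\mathcal T}|f_c(h)|,\qquad f_c(h):=\ell e^{Ah}v=e^{0.1h}(\cos h+c\sin h),$$
where $c=\ell(A-0.1I)v$ can be any real number.

Both $f_c(0.5)$ and $f_c(1.1)$ increase with $c$. They are opposite at $c\approx-0.9533$, where $f_c$ is decreasing on $\mathcal T$. This value is therefore optimal, and
$$\rho_{\rm B}=\rho_{\rm I}=\rho_{\rm J}=\frac{e^{0.16}\sin0.6}{e^{0.05}\sin0.5+e^{0.11}\sin1.1}\approx0.442 .$$
The optimum is attained at $F\approx(-0.476,\,-1.238)^\top$.

Cases I and II of [1, Table I] use $F=(0.104,\,-0.948)^\top$, for which $CF=1$. These are the designs mentioned in Section I-A. They were tuned for a quadratic cost, and their contraction factor is about $0.78$.

With one more unmeasured state, the intersample injection can be indispensable. For $k=2$, the certificate in the proof of Lemma 1 can be taken as
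$$\mathsf V=\begin{bmatrix}1&0\\0&1\\-1&-1\end{bmatrix},\qquad\mathsf M=\frac14\begin{bmatrix}1&-1&-1\\-1&1&-1\\-1&-1&1\end{bmatrix},\qquad\Theta=\frac12I .$$
Indeed, $\mathsf{MV}=\mathsf V\Theta$ and $\sum_l\max_j|\mathsf M_{jl}|=3/4$. With $r=0.8$ and $\beta=1.3$, Theorem 2 gives a plant for which a jump-free observer has factor below $0.8$, while every jump-only observer has factor at least $1.04$.

## V. Conclusion

For constant-gain observers, the supremal improvement of the per-sample contraction factor due to an intersample injection is the maximal projection constant $\lambda(k)$. There is no improvement with one unmeasured state. With two or more, the injection can decide whether an exponentially stable observer of the form (2) exists, although the quadratic certificates of Section II-C cannot detect this.

The plants of Theorem 2 have many outputs, fast oscillatory modes, and a stable measured block that serves only to enlarge $\theta$. We have not estimated their dimension. The best constant for a fixed number of outputs remains open, including whether $2$ is sharp for a single output. Theorem 1 also bounds $\rho_{\rm I}/\rho_{\rm B}$, which measures the value of the jumps, but we do not know the supremum of that ratio.
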